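# ESTIMATION OF A SYMMETRIC DISTRIBUTION: A SHORT PROOF OF ASYMPTOTIC MINIMAXITY

Claude

*Autonomous unpublished manuscript*

Let $F$ be a symmetric distribution with unknown center, unknown shape and finite Fisher information for location. Lo (1985) showed that the empirical distribution function, symmetrized about a suitable estimate of the center, is locally asymptotically minimax over shrinking Hellinger balls, both for $F$ and for its shape. We give a short proof, for bounded continuous subconvex losses, which includes the lower bounds and the estimation of the center. The center is estimated by one ridge regression and one Newton step, without density estimation, sample splitting or contiguity. A change of measure shows that any equivariant estimate of the center whose limiting tails obey the efficient normal bound throughout the balls is asymptotically linear throughout them.

*AMS subject classifications.* Primary 62G20; secondary 62G30.

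*Key words and phrases.* Symmetric distributions, asymptotically minimax estimators, adaptive estimation, Hellinger neighborhoods.

## 1. Introduction and main results.

The asymptotic minimax property of the empirical distribution function (e.d.f.) goes back to Dvoretzky, Kiefer and Wolfowitz (1956). Millar (1979) showed that under symmetry about a known point the property passes to the symmetrized e.d.f. When that point is unknown, it can still be estimated efficiently, as Stein (1956) anticipated and Beran (1974) and Stone (1975), among others, proved. Schuster (1975) proposed symmetrizing about an estimated center. Two questions follow. (I) Does this give an asymptotically minimax estimate of the distribution? (II) Does ignorance of the center cost anything when only the shape is wanted?

Lo (1985) answered yes to (I) and no to (II), uniformly over Hellinger balls of radius $c/\sqrt n$. The uniformity is the delicate point, because sequences in these balls need not be contiguous to $F$. They may, for instance, carry atoms of mass of order $1/n$. Lo's proof reworks Stone's analysis of a kernel estimator over the balls, and takes its lower bounds from the theory of abstract Wiener spaces. Later accounts of adaptation (Schick, 1986; Bickel, Klaassen, Ritov and Wellner, 1993; van der Vaart, 1998, Section 25.8) also use kernel estimates of the score, and their reliance on contiguity leaves part of each ball uncovered.

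The proof below rests on two devices. The first is to fit the score by ridge regression on a bounded family of odd functions. The coefficient vector then differs by $o_p(1)$ from a nonrandom one, so its dependence on the data is removed by the Cauchy–Schwarz inequality. The second is to average the sampled distribution with its mirror image in a nearby point. This gives a symmetric alternative which dominates the sampled distribution, so that a change of measure is always available.

Throughout, $F=F_0(\cdot-\theta)$, where $F_0$ has an even, absolutely continuous density $f_0$. We put $f=f_0(\cdot-\theta)$ and $\varphi=-f_0'/f_0$, and **assume** that $I=\int\varphi^2\,dF_0<\infty$. A symmetric distribution function (d.f.) $G$ has center $\theta(G)$ and shape $G^\circ=G(\cdot+\theta(G))$. With $h^2(G,F)=\int(\sqrt{dG}-\sqrt{dF})^2$, let

$$B_n(F;c)=\{G:\ G\text{ is symmetric about some point and }h(G,F)<c/\sqrt n\},$$

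and let $\mathscr F_n(F_0;c)$ consist of all translates of members of $B_n(F_0;c)$.

A loss $\ell$ is a nonnegative function on the space of bounded functions on $R$, with the supremum norm $\|\cdot\|$. It is *subconvex* if each set $\{\ell\le a\}$ is closed, convex and symmetric. Expectations are outer expectations where necessary. Let $W^0$ be a Brownian bridge, let $W_s(F)=\frac12\{W^0(F)-W^0(1-F)\}$, and let $Y\sim N(0,1/I)$ be independent of $W^0$.

The first two theorems are Lo's lower bounds; see also Begun, Hall, Huang and Wellner (1983). In both, $T$ ranges over all estimates based on $n$ independent observations from $G$, including randomized and generalized procedures.

**THEOREM 1.** *If $\ell$ is subconvex, then*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{G\in B_n(F;c)}E_G\,\ell[\sqrt n(T-G)]\ \ge\ E\,\ell[W_s(F)+Yf].$$

**THEOREM 2.** *If $\ell$ is subconvex, then*

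$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{G\in B_n(F;c)}E_G\,\ell[\sqrt n(T-G^\circ)]\ \ge\ E\,\ell[W_s(F_0)].$$

*A fortiori the same holds with $\mathscr F_n(F_0;c)$ in place of $B_n(F;c)$.*

We use two conditions on an estimate $t_n$ of the center. Each requires $t_n$ to be translation equivariant, and each is to hold for every $c$ and under every sequence $F_n\in B_n(F;c)$.

**(C)** $\sqrt n\{t_n-\theta(F_n)\}=O_p(1)$.

**(E)** $\limsup_n P\{\sqrt n\,|t_n-\theta(F_n)|>z\}\le 2e^{-Iz^2/2}$ for all $z>0$.

**THEOREM 3.** *There are nonrandomized, translation equivariant estimates $\bar\theta_n$ and $\hat\theta_n$, which are odd functions of the sample and do not depend on $F$, such that*

(i) *$\bar\theta_n$ satisfies* (C);

(ii) *$\sqrt n\{\hat\theta_n-\theta(F_n)\}\Rightarrow N(0,1/I)$ for every $c$ and every sequence $F_n\in B_n(F;c)$. In particular, $\hat\theta_n$ satisfies* (E).

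Write $\tilde F_n$ for the e.d.f., and put

$$\hat F_n(x;t)=\tfrac12\{\tilde F_n(x)+1-\tilde F_n(2t-x)\}.\tag{1.1}$$

The main result is the following.

**THEOREM 4.** *Let $\ell$ be bounded and continuous, and let $c>0$.*

(i) *If $\hat\theta_n$ is any estimate satisfying* (E), *then, uniformly over $G\in B_n(F;c)$,*

$$E_G\,\ell[\sqrt n\{\hat F_n(\cdot\,;\hat\theta_n)-G\}]\to E\,\ell[W_s(F)+Yf].$$

(ii) *If $\bar\theta_n$ is any estimate satisfying* (C), *then, uniformly over $G\in\mathscr F_n(F_0;c)$,*

$$E_G\,\ell[\sqrt n\{\hat F_n(\cdot+\bar\theta_n;\bar\theta_n)-G^\circ\}]\to E\,\ell[W_s(F_0)].$$

*When $\ell$ is also subconvex, these estimates therefore attain the bounds of Theorems 1 and 2, and are locally asymptotically minimax.*

**REMARK 1.** This contains Theorem 4 of Lo (1985). In part (i), Lo takes a bounded loss of the form $g(\|y\|)$, with $g$ continuous and nondecreasing. He assumes that $\sqrt n\{\hat\theta_n-\theta(F_n)\}/\delta_n\Rightarrow N(0,1)$ for positive, possibly random, $\delta_n$ with $\delta_n^2\le 1/I+o_p(1)$. That assumption implies (E), since $P(|Y|>z)\le 2e^{-Iz^2/2}$.

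Lo also defines losses only on continuous functions, and interpolates the estimates. This makes no difference. Our proofs of Theorems 1 and 2 use only continuous $G$, a bounded continuous loss extends to all bounded functions by Tietze's theorem, and interpolation changes the estimates by $o_p(n^{-1/2})$.

**REMARK 2.** Lo's Lemma 4 infers the independence of the two terms of the limit from their being uncorrelated and separately Gaussian. That step needs joint normality, which Lemmas 3 and 4 below supply for every estimate satisfying (E). These two lemmas can be skipped by a reader who wants only the particular estimate of Theorem 3.

**REMARK 3.** Several ingredients are borrowed. The proof of Theorem 1 is the Bayes argument of Hájek (1972) and Le Cam (1986), applied to an explicit submodel. Lemma 2 condenses expansions of Schuster and Lo, and $\bar\theta_n$ is an $M$-estimate (Huber, 1964), as in Lo's paper. Lemma 4 extends to noncontiguous sequences the kind of linearity result found in Hájek (1972). It is also close in spirit to the theorem of Brown and Hwang (1989) that the usual estimate of a spherical normal mean cannot be stochastically dominated.

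The penalized criterion for the score is due to Cox (1985); see Feng, Kao, Xu and Samworth (2024) for its later history as score matching. Adaptation through a growing family of functions appears in Beran (1974) and Newey (1988), and ridge regularization of moment conditions in Carrasco and Florens (2000). What we add is the mirror image argument and the short analysis of the ridge estimate over whole Hellinger balls.

## 2. Proofs of theorems.

Put $s=\sqrt{f_0}$, and let $\|\cdot\|_2$ be the norm of $L^2(dx)$. Finite information implies (Hájek and Šidák, 1967) that $f_0$ is uniformly continuous and vanishes at infinity, and that

$$\{s(\cdot-d)-s\}/d\to\tfrac12\varphi s\quad\text{in }L^2(dx)\text{ as }d\to0.\tag{2.1}$$

By the Cauchy–Schwarz inequality, for every Borel set $A$,

$$|G(A)-F(A)|\le h(G,F)\{\sqrt{G(A)}+\sqrt{F(A)}\},\qquad \int|dG-dF|\le 2h(G,F).\tag{2.2}$$

**PROOF OF THEOREM 1.** By translation we may take $\theta=0$. The losses

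$$\ell_m(y)=\min\{m,\ \inf_z\max(\ell(z),\,m\|y-z\|)\}$$

are Lipschitz and increase to $\ell$. They are subconvex, because $\{\ell_m<a\}=\{\ell<a\}+\{\|y\|<a/m\}$ for $a\le m$. By monotone convergence we may therefore assume that $\ell$ is Lipschitz and $\ell\le m$.

Fix $k$, and put $u_j=\sqrt2\cos(2\pi jF_0)$, an even function. For $v=(v_0,\dots,v_k)$ with $|v|\le c$ and large $n$, let $G_{n,v}$ be the law with density $(1+n^{-1/2}\sum_{j=1}^kv_ju_j)f_0$, translated by $v_0/\sqrt{nI}$. By (2.1), this family is differentiable in quadratic mean in the parameter $v/\sqrt n$ at $0$, with orthonormal scores $\varphi/\sqrt I,u_1,\dots,u_k$. Hence $G_{n,v}\in B_n(F;c)$ for all $|v|\le c$ when $n$ is large. Also, uniformly in the argument and in $v$,

$$\sqrt n(G_{n,v}-F_0)\to\tau v:=-\frac{v_0}{\sqrt I}f_0+\sum_{j=1}^kv_j\frac{\sqrt2\sin(2\pi jF_0)}{2\pi j}.$$

Let $L_{n,v}$ be the density of the absolutely continuous part of $G_{n,v}^n$ with respect to $F_0^n$, and let $p(v,z)=\exp(v\cdot z-|v|^2/2)$. Differentiability in quadratic mean gives local asymptotic normality (van der Vaart, 1998, Theorem 7.2): under $F_0^n$ we have $L_{n,v}-p(v,Z_n)\to_p0$ for each $v$, where $Z_n$ converges in law to a standard normal vector $N$.

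Let $\Pi$ be the law of $\sigma N$, and put $\rho^2=\sigma^2/(1+\sigma^2)$. The measure $p(v,z)\Pi(dv)$ is a multiple of the law of $\rho^2z+\rho N$. Anderson's (1955) inequality states that $E\ell(y+\xi)\ge E\ell(\xi)$ for a centered finite dimensional Gaussian $\xi$ and subconvex $\ell$. Applied in the span of $y$ and the range of $\tau$, it gives for every $y$

$$\int_{|v|\le c}\ell(y-\tau v)\,p(v,z)\,\Pi(dv)\ \ge\ J(z):=\int\{E\ell(\rho\tau N)-m1_{\{|v|>c\}}\}\,p(v,z)\,\Pi(dv).$$

It follows that, whatever the value of $T$,

$$\int_{|v|\le c}\ell[\sqrt n(T-G_{n,v})]\,L_{n,v}\,\Pi(dv)\ \ge\ J(Z_n)-o_p(1).\tag{2.3}$$

The remainder does not involve $T$. It is at most $\int_{|v|\le c}\{o(1)\,p(v,Z_n)+m(p(v,Z_n)-L_{n,v})^+\}\,\Pi(dv)$, which is $o_p(1)$ by tightness of $Z_n$ and bounded convergence.

The expectation of the left side of (2.3) is at most the risk of $T$ integrated against $\Pi$ over $|v|\le c$. The resulting bound on integrated risk extends to generalized procedures. Indeed, these are pointwise limits of randomized ones (Le Cam, 1986, Chapter 1), and for fixed $n$ the risk functions are equicontinuous in $v$. Now the left side of (2.3) is nonnegative, $J$ is continuous, and $Ep(v,N)=1$. By Fatou's lemma, the lower limit of the minimax risk is at least

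$$EJ(N)=E\ell(\rho\tau N)-m\,\Pi(|v|>c).$$

Letting $c\to\infty$ and then $\sigma\to\infty$ gives the bound $E\ell(\tau N)$.

Finally, $W^0(u)=\sum_{j\ge1}N_j\sqrt2\sin(\pi ju)/(\pi j)$ with independent standard normal $N_j$, and the series converges uniformly almost surely (Itô and Nisio, 1968). Its terms with even $j$ sum to $\frac12\{W^0(u)-W^0(1-u)\}$. Thus $\tau N\Rightarrow W_s(F_0)+Yf_0$ as $k\to\infty$. □

**PROOF OF THEOREM 2.** Repeat the argument with the coordinate $v_0$ omitted. Each $G_{n,v}$ is then its own shape, and $\tau N\Rightarrow W_s(F_0)$. □

Theorem 3 is proved in the Appendix. We turn to Theorem 4. For any d.f. $G$, let $\vartheta(G)$ be the zero of the strictly decreasing function $\mu_G(t)=\int\tanh(x-t)\,dG(x)$. If $G$ is symmetric, then $\vartheta(G)=\theta(G)$.

**LEMMA 1.** *If the possibly random d.f.'s $F_n$ satisfy $\|F_n-F\|=O_p(n^{-1/2})$, then $\vartheta(F_n)=\theta+O_p(n^{-1/2})$.*

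**PROOF.** Integration by parts gives $|\mu_F(\vartheta(F_n))|\le\|\mu_F-\mu_{F_n}\|\le2\|F_n-F\|$. The function $\mu_F$ is strictly decreasing, with $\mu_F(\theta)=0$ and $\mu_F'(\theta)<0$. □

To prove convergence uniformly over $B_n(F;c)$, it suffices to treat an arbitrary sequence $F_n\in B_n(F;c)$. By (2.2) and Lemma 1, its centers satisfy $\theta_n=\theta+O(n^{-1/2})$. By (2.1), its shapes $G_n$ then satisfy $h(G_n,F_0)=O(n^{-1/2})$. Our estimates are equivariant, so we may subtract $\theta_n$ from the data, and conditions (C) and (E) transfer from $F$ to $F_0$. After enlarging $c$, we thus assume for the rest of the paper that

$$X_1,\dots,X_n\text{ are i.i.d. }G_n,\qquad G_n\text{ is symmetric about }0,\qquad h(G_n,F_0)<c/\sqrt n.$$

Let $\varphi_n$ be any nonrandom odd functions, for example truncations of $\varphi$, such that

$$\varphi_n\to\varphi\ \text{ in }L^2(F_0),\qquad\|\varphi_n\|=o(n^{1/4}).\tag{2.4}$$

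Put $\Delta_n=n^{-1/2}\sum_i\varphi_n(X_i)$ and $S_n=\hat F_n(\cdot\,;0)$.

**LEMMA 2.** (i) *$(\sqrt n(S_n-G_n),\ \Delta_n/I)\Rightarrow(W_s(F_0),Y)$.*

(ii) *For any random $e_n=O_p(n^{-1/2})$, in supremum norm,*

$$\hat F_n(\cdot\,;e_n)=S_n-e_nf_0+o_p(n^{-1/2}),\qquad \hat F_n(\cdot+e_n;e_n)=S_n+o_p(n^{-1/2}).$$

**PROOF.** (i) The process $\alpha_n=\sqrt n(\tilde F_n-G_n)$ is a uniform empirical process composed with $G_n$, and $\|G_n-F_0\|\to0$. So $\alpha_n\Rightarrow W^0(F_0)$ by Donsker's theorem. The summands of $\Delta_n$ are centered and uniformly small, and by (2.2) and (2.4),

$$\int\varphi_n^2\,dG_n\to I,\qquad \operatorname{Cov}(\alpha_n(x),\Delta_n)=\int_{(-\infty,x]}\varphi_n\,dG_n\to-f_0(x).$$

By Lindeberg's theorem, $(\alpha_n,\Delta_n)$ has a jointly Gaussian limit. Since $f_0$ is even, the process $\alpha_n(x)-\alpha_n(-x)$ is independent of $\Delta_n$ in the limit. It remains to note that

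$$\sqrt n(S_n-G_n)(x)=\tfrac12\{\alpha_n(x)-\alpha_n(-x)\}-\tfrac12\sqrt n\,G_n(\{x\}),$$

and that $G_n(\{x\})\le c^2/n$ by (2.2).

(ii) Write $\tilde F_n=F_0+n^{-1/2}(\alpha_n+\beta_n)$, with $\beta_n=\sqrt n(G_n-F_0)$. Over intervals of length $|e_n|$, the increments of $\alpha_n$ are uniformly $o_p(1)$, because its limit has uniformly continuous paths. So are those of $\beta_n$, by the first inequality in (2.2), because the $F_0$ and $G_n$ measures of such intervals are uniformly $o_p(1)$. As $f_0$ is uniformly continuous,

$$\tilde F_n(x+e_n)=\tilde F_n(x)+e_nf_0(x)+o_p(n^{-1/2})\quad\text{uniformly in }x.$$

The same holds with $2e_n$ in place of $e_n$. Substitute in (1.1), and use $f_0(-x)=f_0(x)$. □

The point of the next lemma is that the bound on $R_n$ does not depend on $t$.

**LEMMA 3.** *Fix a real $t$, and let $H_n=\frac12\{G_n+G_n(\cdot-2t/\sqrt n)\}$. Then $H_n$ is symmetric about $t/\sqrt n$, and $h(H_n,F_0)=O(n^{-1/2})$. There are random variables $R_n\ge0$ with $\limsup_nER_n\le18c^2+2c$ such that, for every event $A$,*

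$$H_n^n(A)\ge E\big[1_A\exp(t\Delta_n-\tfrac12t^2I-R_n)\big],$$

*the expectations being taken under $G_n^n$.*

**PROOF.** Write $G=G_n$ and $H=H_n$, and let a star denote translation by $2t/\sqrt n$. Then $G^*$ is the mirror image of $G$ in the point $t/\sqrt n$, so $H$ is symmetric about that point. Both $G$ and $G^*$ are within $O(n^{-1/2})$ of $F_0$, and hence so is $H$, by convexity of $h^2$.

Let $g$ be the density of the absolutely continuous part of $G$, and let $\nu$ be the mass of the singular part. With $r=\sqrt g-s$ we have $n(\|r\|_2^2+\nu)<c^2$. Put $w=-1$ where $g=0$ and on a Lebesgue null set carrying the singular part, and put $w=\sqrt{g^*/g}-1$ elsewhere. Then $(1+w)^2dG\le dG^*$, so

$$dH\ge(1+w+\tfrac12w^2)\,dG.$$

Split $w=a+b$, where $a=t\varphi_n/\sqrt n$. The function $w-\log(1+w+\frac12w^2)$ vanishes at $0$ and has derivative $w^2/\{1+(1+w)^2\}$. It is therefore at most $\min(w^2,|w|^3)\le4b^2+8|a|^3$. Since $\int a\,dG=0$,

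$$\sum_i\log(1+w+\tfrac12w^2)(X_i)\ge t\Delta_n+n\int w\,dG+\sum_i\Big\{b(X_i)-\int b\,dG\Big\}-\sum_i(4b^2+8|a|^3)(X_i).$$

We claim that

$$n\int w\,dG\ge-\tfrac12t^2I-2c^2-o(1),\qquad n\int b^2dG\le4c^2+o(1),\qquad n\int|a|^3dG\to0.\tag{2.5}$$

This will prove the lemma, because the centered sum then has mean absolute value at most $2c+o(1)$, and the last sum has mean at most $16c^2+o(1)$.

The third claim holds because $\|a\|\to0$ and $n\int a^2dG\to t^2I$. For the first, write

$$\sqrt{g^*}-\sqrt g=(s^*-s)+(r^*-r).$$

Here $\sqrt n(s^*-s)\to u:=t\varphi s$ in $L^2(dx)$ by (2.1), while $n\|r^*-r\|_2^2+2n\nu\le4c^2$. The two pieces are asymptotically orthogonal, since $\langle u,r^*-r\rangle=\langle u-u^*,r^*\rangle=o(n^{-1/2})$. Hence

$$-2n\int w\,dG=n\|\sqrt{g^*}-\sqrt g\|_2^2+2n\nu\le t^2I+4c^2+o(1).$$

For the second claim, $\sqrt n\,a\sqrt g=t\varphi_ns+t\varphi_nr\to u$ in $L^2(dx)$ by (2.4). So $\|s^*-s-a\sqrt g\|_2=o(n^{-1/2})$, and

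$$n\int b^2dG\le n\|\sqrt{g^*}-\sqrt g-a\sqrt g\|_2^2+n\nu(1+\|a\|)^2\le4c^2+o(1).\qquad\square$$

**LEMMA 4.** *If $\hat\theta_n$ satisfies* (E), *then $\sqrt n\,\hat\theta_n=\Delta_n/I+o_p(1)$.*

**PROOF.** Suppose not. Since $\Delta_n$ is tight, a finite grid provides $\gamma<\gamma'$ and $\varepsilon>0$ such that one of the events

$$\{\sqrt n\,\hat\theta_n<\gamma,\ \Delta_n/I>\gamma'\},\qquad\{\sqrt n\,\hat\theta_n>\gamma',\ \Delta_n/I<\gamma\}$$

has probability at least $2\varepsilon$ for infinitely many $n$. Suppose it is the first. Take $t>\max(\gamma,0)$ and $K=18c^2+2c+1$. By Markov's inequality, $P(R_n>K/\varepsilon)\le\varepsilon$ for large $n$. Applying Lemma 3, and then (E) to the sequence $H_n$, we get

$$\varepsilon\,e^{tI\gamma'-t^2I/2-K/\varepsilon}\ \le\ \limsup_nH_n^n(\sqrt n\,\hat\theta_n<\gamma)\ \le\ 2e^{-I(t-\gamma)^2/2}\ \le\ 2e^{tI\gamma-t^2I/2}.$$

Thus $e^{tI(\gamma'-\gamma)}\le2e^{K/\varepsilon}/\varepsilon$ for all large $t$, which is impossible. The second event is excluded in the same way by letting $t\to-\infty$. □

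**PROOF OF THEOREM 4, PART (i).** By Lemmas 2 and 4,

$$\xi_n:=\sqrt n\{\hat F_n(\cdot\,;\hat\theta_n)-G_n\}=\sqrt n(S_n-G_n)-(\Delta_n/I)f_0+o_p(1)\Rightarrow W_s(F_0)-Yf_0.$$

In the original coordinates the error process is $\xi_n(\cdot-\theta_n)$. Since $\theta_n\to\theta$ and the limit has uniformly continuous paths, this process converges in law to $W_s(F)-Yf$, which is distributed as $W_s(F)+Yf$. The risks converge because $\ell$ is bounded and continuous.

**PROOF OF PART (ii).** The error in estimating the shape is unchanged by translating the data. The reduction made after Lemma 1 therefore covers every sequence from $\mathscr F_n(F_0;c)$. By (C) and Lemma 2,

$$\sqrt n\{\hat F_n(\cdot+\bar\theta_n;\bar\theta_n)-G_n\}=\sqrt n(S_n-G_n)+o_p(1)\Rightarrow W_s(F_0),$$

and again the risks converge. The minimax assertion now follows from Theorems 1 and 2. □

## APPENDIX

**PROOF OF THEOREM 3.** (i) *Construction of $\bar\theta_n$.* Take $\bar\theta_n=\vartheta(\tilde F_n)$, which is equivariant and odd. In the centered setting of Section 2 we have $\|\tilde F_n-F_0\|=O_p(n^{-1/2})$, so $\bar\theta_n=O_p(n^{-1/2})$ by Lemma 1.

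(ii) *Construction of $\hat\theta_n$.* Let $\psi_j(x)=j^{-3}(\tanh x)^{2j-1}$, and let $\Psi=(\psi_1,\dots,\psi_n)^{\mathsf T}$. Each of $\|\psi_j\|$, $\|\psi_j'\|$ and $\|\psi_j''\|$ is at most $4/j$. Hence the Euclidean norms of $\Psi(x)$, $\Psi'(x)$ and $\Psi''(x)$ are at most $6$, for all $x$ and $n$.

Let $\hat m$, $\hat b$ and $\hat V$ be the averages of $\Psi$, $\Psi'$ and $\Psi\Psi^{\mathsf T}$ over the residuals $X_i-\bar\theta_n$. With $\lambda=n^{-1/5}$, define

$$\hat a=(\hat V+\lambda\,\mathrm{Id})^{-1}\hat b,\qquad \hat\theta_n=\bar\theta_n+\frac{\hat a\cdot\hat m}{\hat a\cdot\hat b}.\tag{A1}$$

The denominator is positive, since $\psi_1'>0$ makes $\hat b\ne0$. The estimate is equivariant. It is odd because changing the signs of the data reverses $\bar\theta_n$ and $\hat m$ and preserves $\hat b$ and $\hat V$.

The population versions are

$$b=\int\Psi'\,dF_0=\int\Psi\varphi\,dF_0,\qquad V=\int\Psi\Psi^{\mathsf T}dF_0,\qquad a=(V+\lambda\,\mathrm{Id})^{-1}b,$$

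where the two forms of $b$ agree by integration by parts. Thus $|a|=O(n^{1/5})$, and $a$ minimizes

$$\int(a\cdot\Psi-\varphi)^2dF_0+\lambda|a|^2.$$

By the Weierstrass theorem, odd polynomials in $\tanh$ are dense among the odd elements of $L^2(F_0)$. Comparison with any fixed such polynomial shows that the minimum tends to zero. So $\varphi_n=a\cdot\Psi$ satisfies (2.4), and we use it to define $\Delta_n$. Moreover, $a\cdot b=\int\varphi_n\varphi\,dF_0\to I$.

The functions $\Psi'$ and $\Psi\Psi^{\mathsf T}$ are bounded and Lipschitz in Euclidean norm, uniformly in $n$. Their averages therefore change by $O_p(n^{-1/2})$ at each of three steps: replacing $\bar\theta_n$ by $0$, by part (i); replacing $\tilde F_n$ by $G_n$, by Chebyshev's inequality; and replacing $G_n$ by $F_0$, by (2.2). Thus $\hat b-b$ and $\hat V-V$ have norm $O_p(n^{-1/2})$, and

$$|\hat a-a|=\big|(\hat V+\lambda\,\mathrm{Id})^{-1}\{\hat b-b-(\hat V-V)a\}\big|=O_p(\lambda^{-2}n^{-1/2})=o_p(1).\tag{A2}$$

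In particular, $\hat a\cdot\hat b=a\cdot b+(\hat a-a)\cdot\hat b+a\cdot(\hat b-b)\to_pI$.

Put $U_n=n^{-1/2}\sum_i\Psi(X_i)$. Its summands are centered, so $E|U_n|^2\le36$. Taylor's formula gives $\sqrt n(\hat m+\bar\theta_n\hat b)=U_n+O_p(n^{-1/2})$ in Euclidean norm. By (A1), (A2) and the Cauchy–Schwarz inequality,

$$(\hat a\cdot\hat b)\,\sqrt n\,\hat\theta_n=\hat a\cdot U_n+O_p(n^{-3/10})=a\cdot U_n+o_p(1)=\Delta_n+o_p(1).$$

Hence $\sqrt n\,\hat\theta_n=\Delta_n/I+o_p(1)$, which converges in law to $N(0,1/I)$ by Lemma 2(i). □
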